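# A note on branching in the pulse, step and on/off formulations of the resource-constrained project scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pulse, step and on/off time-indexed formulations of the resource-constrained project scheduling problem have the same linear programming (LP) relaxation, up to non singular transformations. We compare their smallest branch-and-bound trees, when any binary variable, fractional or not, may be selected for branching. Up to quasi-polynomial overhead they are strictly ordered: pulse is stronger than on/off, which is stronger than step. If every activity has at most $2m$ possible start times, a step or on/off tree with $s$ leaves yields a pulse tree with at most $s^{\log_2(m+1)}$ leaves, and this bound is attained. A similar exact bound holds for turning step trees into on/off trees. In the opposite directions there are exponential gaps, on single-resource instances with time windows. These gaps persist if the weaker formulation may reuse solved subproblems and add all split cuts of any fixed rank.

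## 1 Introduction

In the resource-constrained project scheduling problem (RCPSP), each activity $i$ of a set $V=\{0,\dots,n+1\}$ has a duration $p_i$ and holds $r_{ik}$ units of resource $k$ while in progress. Resource $k$ has constant availability $R_k$. For each pair $(i,j)$ in a set $E$, activity $j$ cannot start before $i$ completes. The dummy activities $0$ and $n+1$ have zero duration and respectively precede and follow all others. The makespan, which is the start time of $n+1$, is to be minimized.

All data are integer and time windows are part of the input. Activity $i$ starts in $\Omega_i=\{ES_i,\dots,LS_i\}$, and we write $W_i=|\Omega_i|$. We consider feasible instances and denote the optimal makespan by $C^*$.

A time-indexed binary variable may state that an activity starts at time $t$ (pulse), has started by time $t$ (step), or is in progress at time $t$ (on/off). Artigues [2] constructed an on/off formulation (OODDT) whose LP relaxation is equivalent to those of the pulse formulation (DDT) and the step formulation (SDDT). He also cautioned that equivalent formulations may behave differently in a solver, branching being one of the reasons. We ask how large this difference can be when the best branching decisions are made in each formulation.

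Earlier comparisons of binary encodings tend to favor step variables. Owen and Mehrotra [14] showed that expanding an integer variable into pulse variables enlarges the tree unless they are branched on in a particular way. Step variables are preferred by Yıldız and Vielma [17] because they give balanced trees, and by Aprile, Conforti and Di Summa [1] on the basis of a lift-and-project rank. Dash, Günlük and Hildebrand [8] proved that the two encodings are equally strong for split cuts. They also gave an example in which branching on a binarization beats branching on the integer variables. In constraint programming, Hwang and Mitchell [12] separated two-way branching exponentially from the enumeration of all values of a variable. To our knowledge, neither simulations nor exponential separations were known between the three formulations considered here.

The table gives the number of leaves that may be needed in the row formulation when the column formulation has a tree with $s$ leaves.

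| | (DDT) | (OODDT) | (SDDT) |
|---|---|---|---|
| **(DDT)** | | $s^{\log_2(m+1)}$ if all $W_i\le 2m$ | $s^{\log_2(m+1)}$ if all $W_i\le 2m$ |
| **(OODDT)** | $2^{\Omega(s)}$ | | $s^{\log_2(m+1)}$ if $W_i\le(2m-1)p_i+1$ whenever $p_i\ge1$ |
| **(SDDT)** | $2^{\Omega(s)}$ | $2^{\Omega(s)}$ | |

Entries above the diagonal are upper bounds that are attained. Entries below it are worst-case lower bounds. The reason for the order is that a step variable can only shorten a time window. An on/off variable can remove a block of $p_i$ start times from its interior, and a pulse variable can remove a single one.

Section 2 recalls the formulations and fixes the model of branching. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats other non singular transformations, and Section 6 concludes.

## 2 Known results on the three formulations, and the branching model

Let $x_{it}=1$ iff activity $i$ starts at $t\in\Omega_i$, and write $x_i(A)=\sum_{t\in A\cap\Omega_i}x_{it}$. The step and on/off variables are

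$$\xi_{it}=x_i\big((-\infty,t]\big),\qquad \mu_{it}=x_i\big([t-p_i+1,t]\big). \tag{1}$$

As in [2], we put $\mu_{it}=\xi_{it}$ if $p_i=0$. With (1) read as abbreviations, formulation (DDT) [15, 4] is

$$\min\ \sum_t t\,x_{n+1,t} \tag{2}$$

$$\xi_{i,t-p_i}\ge\xi_{jt}\qquad\forall (i,j)\in E,\ \forall t \tag{3}$$

$$\sum_{i:\,p_i\ge1} r_{ik}\,\mu_{it}\le R_k\qquad\forall k,\ \forall t \tag{4}$$

$$x_i(\Omega_i)=1,\quad x_{it}\in\{0,1\}\qquad\forall i\in V,\ \forall t\in\Omega_i. \tag{5}$$

We have $x_{it}=\xi_{it}-\xi_{i,t-1}$ and, for $p_i\ge1$,

$$\xi_{it}=\sum_{k\ge0}\mu_{i,t-kp_i},\qquad 1-\xi_{it}=\sum_{k\ge1}\mu_{i,t+kp_i}. \tag{6}$$

So the transformations (1) are invertible. Rewriting (2–5) in terms of $\xi$ or $\mu$ gives (SDDT) and (OODDT), and preserves the LP relaxation [2]. We therefore work in the space of the $x$ variables.

More generally, a *formulation* $F$ chooses for each activity a family of binary variables $x_i(A)$ of which $x_i$ is an affine function. Redundant variables are allowed, and constant ones are ignored. Up to translation, the family depends only on $p_i$ and $W_i$. For a variable $x_i(A)$ with $A\subset\Omega_i$, the sets $A$ and $\Omega_i\setminus A$ are its two *literals*.

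A *box* is a product $D=\prod_iD_i$ with $D_i\subseteq\Omega_i$. Branching on a variable of activity $i$ splits $D$ in two, by intersecting $D_i$ with each literal. Let $P$ be the set of LP solutions of value at most $C^*-1$, and let

$$P(D)=\{x\in P:\ x_i(D_i)=1\ \ \forall i\}.$$

The box $D$ is *closed* if $P(D)=\emptyset$. This is the usual fathoming test, with an optimal incumbent and the LP bound rounded up. An *$F$-tree* is obtained from $\Omega=\prod_i\Omega_i$ by repeatedly branching on variables of $F$. As in [9], we study the best possible tree. We denote by $\tau_F$ the least number of leaves of an $F$-tree whose leaves are all closed.

We also consider searches that reuse solved subproblems, as in nogood learning. An *$F$-box* is a box in which each $D_i$ is $\Omega_i$ or an intersection of literals of $F$. An *$F$-proof* is a sequence of $F$-boxes ending with $\Omega$, in which each box

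- is closed, or
- is split by a variable of $F$ into two parts, each contained in an earlier box.

Let $\sigma_F$ be the least length of an $F$-proof. Clearly $\sigma_F\le2\tau_F-1$. By induction, the closed boxes of a proof cover $\Omega$.

## 3 Simulating one formulation by another

For integers $a,b\ge2$, let $\alpha(a,b)$ be the solution $\alpha$ of

$$(a-1)^{1/\alpha}+(b-1)^{1/\alpha}=(ab-1)^{1/\alpha}. \tag{7}$$

Equivalently, the numbers

$$y_0=\Big(\frac{b-1}{ab-1}\Big)^{1/\alpha},\qquad z_0=\Big(\frac{a-1}{ab-1}\Big)^{1/\alpha}$$

sum to 1. Their sum increases with $\alpha$, is less than 1 at $\alpha=1$ and tends to 2. Hence the solution is unique and exceeds 1. Substitution gives $\alpha(a,a)=\log_2(a+1)$ and

$$a y_0^\alpha+z_0^\alpha=y_0^\alpha+b z_0^\alpha=1. \tag{8}$$

We set $\alpha(a,b)=1$ if $\min(a,b)=1$.

**Lemma 1.** *If $\alpha\ge\alpha(a,b)$ and $y,z>0$, then $\min(ay^\alpha+z^\alpha,\ y^\alpha+bz^\alpha)\le(y+z)^\alpha$.*

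*Proof.* The case $\min(a,b)=1$ is clear. Otherwise scale so that $y+z=1$. The left side then decreases with $\alpha$, so we may take $\alpha=\alpha(a,b)$. The convex function $ay^\alpha+(1-y)^\alpha$ equals 1 at $y=0$ and, by (8), at $y=y_0$. It is thus at most 1 for $y\le y_0$. If $y>y_0$, then $z<z_0$ and the symmetric argument applies. $\square$

A branching of one formulation can be imitated in another by duplicating only one of its two subtrees, and we may choose which one. The idea of charging the cost to the smaller subtree goes back at least to Ehrenfeucht and Haussler [11].

**Theorem 1.** *Let $F$ and $G$ be formulations. Suppose that the two literals of each variable of $G$ are unions of $a$ and of $b$ literals of $F$ respectively, where $a$ and $b$ depend on the variable. Let $\alpha$ and $\beta$ be the largest values of $\alpha(a,b)$ and $\min(a,b)$. Then*

$$\tau_F\le\tau_G^{\,\alpha}\qquad\text{and}\qquad\sigma_F\le\beta\,\sigma_G.$$

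*Proof.* Let a box $D$ be split by a variable of $G$ with literals $A=L_1\cup\dots\cup L_a$ and $B$, where the $L_j$ are literals of $F$. Let $D^j$ be $D$ with $L_1,\dots,L_j$ removed from the domain of the activity concerned, so that $D^0=D$. Branching on $L_j$ splits $D^{j-1}$ into $D^j$ and a box lying in the $A$-part of $D$. Moreover $D^a$ is the $B$-part of $D$. Hence $F$ can split $D$ into $a$ boxes in the $A$-part and one in the $B$-part. Symmetrically, it can split $D$ into one box in the $A$-part and $b$ in the $B$-part.

We show by induction that if a $G$-tree with $s$ leaves closes $D$, then an $F$-tree with at most $s^\alpha$ leaves closes $D$. The same branchings then close every box contained in $D$. The case $s=1$ is trivial. If the two subtrees of the root have $s_A$ and $s_B$ leaves, the better of the two splittings gives at most

$$\min(as_A^\alpha+s_B^\alpha,\ s_A^\alpha+bs_B^\alpha)\le s^\alpha$$

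leaves, by Lemma 1.

Now consider a $G$-proof. By complementation, each literal of $G$ is an intersection of literals of $F$, so every $G$-box is an $F$-box. For each box $D$ justified by a split, with $a\le b$ say, insert $D^{a-1},\dots,D^1$ just before $D$. The result is an $F$-proof at most $\beta$ times as long. $\square$

Theorem 1 applies with

$$a=\lceil|A|/q\rceil,\qquad b=\lceil|B|/q\rceil \tag{9}$$

in two situations. The first is $F=$ (DDT), with $G$ arbitrary and $q=1$. The second, by (6), is $F=$ (OODDT), with $G=$ (SDDT) and $q=p_i$. In the second, activities of zero duration have $a=b=1$.

**Corollary 1.** *Let $m\ge1$ be an integer. We have $\tau_F\le\tau_G^{\log_2(m+1)}$ and $\sigma_F\le m\,\sigma_G$ in each of the following cases:*

*(i) $F=$ (DDT), $G$ is any formulation, and $W_i\le2m$ for all $i$;*

*(ii) $F=$ (OODDT), $G=$ (SDDT), and $W_i\le(2m-1)p_i+1$ whenever $p_i\ge1$.*

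*Proof.* In both cases $a+b\le2m$. For (ii) this follows from $a+b\le(W_i+2p_i-2)/p_i<2m+1$. So $\beta\le m$, and it remains to prove $\alpha(a,b)\le\gamma$, where $\gamma=\log_2(m+1)$. This is clear if $\min(a,b)=1$ or $a=b=2$. We may therefore assume $a,b\ge2$ and $m\ge3$, so that $\gamma\ge2$.

We use the elementary inequality

$$(y+z)^\gamma\ge y^\gamma+z^\gamma+(2^\gamma-2)(yz)^{\gamma/2}\qquad(y,z>0). \tag{10}$$

To check it, take $y=e^t$ and $z=e^{-t}$ with $t\ge0$, by homogeneity and symmetry. Equality holds at $t=0$. With $\rho=z/y$, the derivative in $t$ of the difference of the two sides is

$$\gamma y^\gamma\big[(1+\rho)^{\gamma-1}(1-\rho)+\rho^\gamma-1\big].$$

The bracket is convex in $\gamma$ and vanishes at $\gamma=1$ and $\gamma=2$, so it is nonnegative for $\gamma\ge2$.

Now apply (10) with $y^\gamma=a-1$ and $z^\gamma=b-1$. Since $2^\gamma-2=m-1\ge\sqrt{(a-1)(b-1)}$, we get

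$$(y+z)^\gamma\ge(a-1)+(b-1)+(a-1)(b-1)=ab-1.$$

This means that $\gamma\ge\alpha(a,b)$. $\square$

## 4 Separating the formulations

### 4.1 A family of single-resource instances

Fix $p\ge1$ and a partition of $U=\{0,\dots,W-1\}$ into two nonempty *sides* $A$ and $B$. A *core* is an activity of duration $p$ with $W$ start times. Its *offset* is its start time minus its earliest start time. Counting time from the earliest start, a core has on/off variables $\mu_t$ for $0\le t<L$, where $L=W+p-1$.

For each side $C$ we fix nonnegative integers $c^C$ and $w^C_t$ such that

$$x(C)+c^C=\sum_t w^C_t\mu_t. \tag{11}$$

They exist by (6), because $x(\{u\})+1=\xi_u+(1-\xi_{u-1})$. If $A$ and $B$ are the literals of a step or on/off variable, we take $c^C=0$ and $w_t^C\in\{0,1\}$. This is possible because the intervals $[t-p+1,t]$, for $t$ in a suitable residue class modulo $p$, induce a partition of $U$ that refines $\{A,B\}$.

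Consider $\nu$ cores and a list of $J$ *nogoods*. Nogood $j$ is a conjunction of conditions "the offset of core $v$ is on side $C_{jv}$", for $v$ in a set $V_j$. We require that every choice of sides satisfies some nogood. Given an integer $M\ge1$, we build an instance in which each nogood is forbidden unless the project is delayed.

For $t<t'$, a *switch from $t$ to $t'$* is an activity of duration $t'-t$ and requirement 1 that starts either at $t$ (*early*) or at $t+1$ (*late*). It is in progress at $t$ iff it is early, at $t'$ iff it is late, and always at the periods in between. Let $T_0=\nu L$ and $T=T_0+J+1$. The activities are the following.

- Core $v$ has earliest start $(v-1)L$ and requirement $M$. Each period $t<T_0$ can thus be occupied by exactly one core.
- Each period $t<T_0$ has $M$ *sensors*, which are switches from $t$ to $T_0$.
- For each $j$ and $v\in V_j$, each sensor of the local period $t$ of core $v$ has $w_t^{C_{jv}}$ successors of its own, called *relays to $j$*. They are switches from $T_0$ to $T_0+j$.
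- Each nogood $j$ has a *guard*, which is a switch from $T_0+j$ to $T$.
- Activity $0$ starts at $0$, and activity $n+1$ starts at $T$ or $T+1$.

Put $R'_t=M$ for $t<T_0$, and $R'_{T_0+j}=M\sum_{v\in V_j}(1+c^{C_{jv}})$. The availability $R$ is the number of switches plus $\max_tR'_t$. At each period $t<T$ other than $T_0$, we add a fixed activity of unit duration. Its requirement is $R-R'_t$ minus the number of switches from a period before $t$ to a period after $t$.

The resource constraints at $T_0$ and $T$ are redundant. Let $\lambda_e$ be the variable stating that switch $e$ is late. The other resource constraints and the precedence constraints between sensors and relays read

$$\sum_{e\text{ sensor of }(v,t)}\lambda_e\ge M\mu_{vt} \tag{12}$$

$$\lambda_{e'}\ge\lambda_e\qquad\text{for each relay }e'\text{ of sensor }e \tag{13}$$

$$\sum_{e'\text{ relay to }j}\lambda_{e'}\le R'_{T_0+j}-1+\lambda_{\text{guard of }j}. \tag{14}$$

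The only other nonredundant precedence constraints say that a late guard delays activity $n+1$.

A *gadget* consists of a core, its sensors and their relays. For $u\in U$ and a set $Z$ of *forced* sensors, the *configuration* $(u,Z)$ is the following schedule of the gadget. The core has offset $u$. A sensor is late iff it belongs to $Z$ or the core is in progress at its period. A relay is late iff its sensor is. The side of the configuration is the side containing $u$.

**Lemma 2.** *(i) We have $C^*=T+1$, and every box that imposes all conditions of some nogood is closed.*

*(ii) Let $x$ be obtained by taking a convex combination of configurations in each gadget, with all guards early and activity $n+1$ at $T$. Suppose that, for every selection of one of these configurations per gadget, the forced sensors have at most $f_j$ relays to $j$ in total. Then $x\in P$ provided that*

$$M\sum_{v\in V_j}\big(1-x_v(C_{jv})\big)\ge1+f_j\qquad\forall j. \tag{15}$$

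*Proof.* In an LP solution of value at most $T$, activity $n+1$ starts at $T$, so all guards are early by (3). If moreover $x_v(C_{jv})=1$ for all $v\in V_j$, then (11–13) show that the left side of (14) is at least $R'_{T_0+j}$, which is impossible. Since every schedule satisfies some nogood, $C^*>T$. On the other hand, configurations without forced sensors and late guards give a feasible schedule of makespan $T+1$. This proves (i).

For (ii), every configuration satisfies (12) and (13). By (11), the left side of (14) is at most $M\sum_{v\in V_j}\big(x_v(C_{jv})+c^{C_{jv}}\big)+f_j$. So (15) implies (14). $\square$

All activities other than cores have at most two start times, so all formulations offer the same branchings on them. Our lower bounds allow these branchings. We call the instances built above *$(p,W)$-instances*.

### 4.2 The simulation exponents are exact

**Theorem 2.** *Let $(F,G)$ be one of the pairs (DDT, SDDT), (DDT, OODDT) and (OODDT, SDDT). Let $A,B$ be the literals of a variable of $G$ for an activity with duration $p\ge1$ and $W$ start times. Suppose that the numbers $a,b$ given by (9) are at least 2. Then there is $\kappa=\kappa(a,b)>0$ such that, for arbitrarily large $s$, some $(p,W)$-instance of size polynomial in $s$, $p$ and $W$ satisfies*

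$$\tau_G\le s\qquad\text{and}\qquad\tau_F\ge(\kappa s)^{\alpha(a,b)}.$$

*If $a=b$, this holds with $\kappa=1$ for every $s=2^h$, $h\ge1$.*

The proof uses decision trees with weights, in the spirit of the composition theorems of Dahiya and Mahajan [7].

*Proof.* Let $\alpha=\alpha(a,b)$. We grow a binary tree $\mathcal T$ as in Tunstall's codes [16]. The root has weight $\omega>1$. Every node $v$ of weight greater than 1 receives two children $v_A$ and $v_B$, whose weights are $y_0$ and $z_0$ times its own. The leaf weights sum to $\omega$ and lie in $[\kappa,1]$, where $\kappa=\min(y_0,z_0)$. So the number $s$ of leaves satisfies $\kappa s\le\omega\le s$. If $a=b$ and $\omega=2^h$, then $s=\omega$.

Take one core for each internal node of $\mathcal T$. Take one nogood for each leaf, listing the sides chosen along the path to it. Let $M=2(Ws+1)$. Branching as in $\mathcal T$ gives $\tau_G\le s$ by Lemma 2(i). We prove that $\tau_F\ge\omega^\alpha$.

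*A single gadget.* Let $X$ be the set of configurations $(u,Z)$ with $|Z|\le W$. An $F$-tree on the activities of the gadget *separates* $X'\subseteq X$ if no leaf contains members of $X'$ from both sides. Let $k_A$ and $k_B$ count its leaves that contain a member of $X'$ on side $A$ and on side $B$ respectively. For $y,z\ge0$ define

$$\varphi(X';y,z)=\min\,(k_Ay+k_Bz),$$

where the minimum is over trees that separate $X'$. This function has four properties.

(a) If a branching splits $X'$ into $X''$ and $X'''$, then $\varphi(X';y,z)\le\varphi(X'';y,z)+\varphi(X''';y,z)$. Indeed, we may put that branching at the root.

(b) It is nondecreasing and subadditive in each of $y$ and $z$ separately. Indeed, it is a minimum of linear functions with nonnegative coefficients, hence concave and nonnegative.

(c) It is at most $y$ if all of $X'$ is on side $A$, and at most $z$ if all of $X'$ is on side $B$. Here the one-leaf tree separates $X'$.

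(d) We have $\varphi(X;y,z)\ge\min(ay+z,\ y+bz)$.

For (d), every tree separating $X$ has $k_A,k_B\ge1$. Suppose that one has $k_A<a$ and $k_B<b$. Contract every branching that sends no member of $X$ to one of its children. There remain $k_A+k_B-1<W$ branchings. Let $Z$ consist of the sensors that are branched on or have a relay that is branched on. Then $|Z|\le W$.

The configurations $(u,Z)$, $u\in U$, belong to $X$ and take the late branch at every switch. Those for which every core variable encountered is 0 all reach the same leaf. Any other leaf receives at most $q$ of them, since a core variable of $F$ equals 1 for at most $q$ offsets. The exceptional leaf receives nothing from one of the two sides. Hence $k_A\ge\lceil|A|/q\rceil$ or $k_B\ge\lceil|B|/q\rceil$, a contradiction.

*The whole instance.* For a box $D$, let $X_v(D)$ be the set of members of $X$ that $D$ allows in gadget $v$. Call $D$ *live* if all these sets are nonempty and $D$ allows every activity outside the gadgets to take its earliest start. Define $\Phi_D=1$ on the leaves of $\mathcal T$, and on internal nodes

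$$\Phi_D(v)=\varphi\big(X_v(D);\ \Phi_D(v_A),\ \Phi_D(v_B)\big).$$

We claim that every $F$-tree closing a live box $D$ has at least $\Phi_D(\text{root})$ leaves. We use induction on that tree.

Suppose first that $D$ is closed. In each gadget, average one configuration from each side present in $X_v(D)$. We can take $f_j=Ws=M/2-1$ in Lemma 2(ii). The resulting point is not in $P$, so (15) fails for some $j$. Every term of the sum in (15) is $0$, $1/2$ or $1$, so all terms vanish for this $j$. Thus $X_v(D)$ lies on side $C_{jv}$ for all $v\in V_j$. Applying (c) along the path to leaf $j$ gives $\Phi_D(\text{root})\le1$.

Suppose next that $D$ is split into $D'$ and $D''$. If the variable lies outside the gadgets, or does not split the set $X_v(D)$ of its gadget, then one child is live and has the same function $\Phi$. We apply induction to that child.

Otherwise both children are live and only one gadget $v$ is affected. By (a), the inequality $\Phi_D\le\Phi_{D'}+\Phi_{D''}$ holds at $v$. By (b), it passes from a node to its parent, since the value at the sibling is the same for the three boxes. It therefore holds at the root, and the claim follows.

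Finally, (d) and (8) show, from the leaves upward, that $\Phi_\Omega(v)$ is at least the weight of $v$ to the power $\alpha$. Hence $\tau_F\ge\omega^\alpha$. $\square$

Choosing the variable that maximizes $\alpha(a,b)$ shows that the exponent given by Theorem 1 and (9) is optimal for every $p$ and $W$ for which it exceeds 1.

For $m\ge2$, the tree bounds of Corollary 1 are attained exactly. In case (i), take $W=2m$ and $A=\{0,\dots,m-1\}$. This is a step literal, and also an on/off literal if $p\ge m$. In case (ii), take $W=(2m-1)p+1$ and $A=\{0,\dots,(m-1)p\}$. In both cases $a=b=m$, and Theorem 2 together with Corollary 1 gives

$$\tau_G=2^h,\qquad\tau_F=(m+1)^h.$$

With $p=1$ and $m=s=2^h$, we obtain instances of size polynomial in $s$ on which (SDDT) needs $s$ leaves, while (DDT) and (OODDT) need $(s+1)^{\log_2s}$. So the advantage of step variables can be superpolynomial, although it is never more than quasi-polynomial.

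### 4.3 Exponential gaps in the opposite directions

The *split closure* of a polytope $Q$ is the intersection, over all integer $(\pi,\pi_0)$, of the convex hulls of $\{x\in Q:\pi x\le\pi_0\text{ or }\pi x\ge\pi_0+1\}$. Call a box $D$ *$\ell$-closed* if $\ell$ successive split closures of $P(D)$ give the empty set. Closed boxes are $\ell$-closed. So are boxes fathomed after adding split cuts of rank at most $\ell$, in the variables of any formulation.

**Theorem 3.** *Fix $p$, $W$, sides $A$ and $B$, and an integer $\ell\ge0$. Let $F$ be a formulation, and suppose that either*

*(i) $A$ is not a union of literals taken from $F$ and (OODDT), or*

*(ii) $F=$ (SDDT), $W=p+2$ and $A=\{1,\dots,p\}$.*

*Let $K=2^{\ell+1}|B|$. For every $N\ge1$ there is a $(p,W)$-instance whose number of activities, horizon and resource availability are $O(N)$, with the following properties. Every formulation $G$ in which $A$ is a literal of the cores has $\tau_G\le2^{\ell+1}N+1$. Every cover of $\Omega$ by $\ell$-closed $F$-boxes has at least $e^{N/K}$ members. In particular $\tau_F,\sigma_F\ge e^{N/K}$.*

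*Proof.* Take $M=2$ and $N$ groups of cores. Each group has one *main* core and $\ell+1$ *companions*. For each group and each choice of sides for its companions, a *short* nogood consists of these sides and of side $A$ for the main core. One *long* nogood states that all main cores are on side $B$.

In $G$, branch on the main cores in turn. Whenever a main core is put on side $A$, enumerate the sides of its companions. By Lemma 2(i), this gives $2^{\ell+1}N+1$ closed leaves.

For the lower bound, we first find a set $Y$ of $|B|$ configurations on side $B$, and a configuration $g=(u^*,\emptyset)$ on side $A$, with two properties.

(H1) Every literal of $F$ on an activity of the gadget that holds throughout $Y$ also holds for $g$.

(H2) In a main gadget, the forced sensors of a member of $Y$ have at most one relay to each short nogood, and none to the long one.

In case (i), choose $u^*\in A$ such that no literal of $F$ or (OODDT) contained in $A$ contains $u^*$. Let $Y=\{(u,\emptyset):u\in B\}$, so that (H2) is trivial. Without forced sensors, the state of each switch of the gadget is the value of an on/off variable of the core. A literal violating (H1) would therefore have as its complement a literal of $F$ or (OODDT) that contains $u^*$ and is contained in $A$. There is none.

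In case (ii), representation (11) is $x(A)=\mu_p$ and $x(B)=\mu_0+\mu_{2p}$. Let $e$ and $e'$ be the two sensors of period $p$. Take $u^*=1$ and

$$Y=\{(0,\{e\}),\ (p+1,\{e'\})\}.$$

Then (H2) holds. No step literal of the core contains both $0$ and $p+1$, and each switch of the gadget is late in exactly one member of $Y$. So no literal holds throughout $Y$, which gives (H1).

Fix $u_A\in A$ and $u_B\in B$. In a *test schedule*, each main gadget takes a configuration in $Y$, each companion gadget takes $(u_A,\emptyset)$ or $(u_B,\emptyset)$, and all other activities take their earliest start. Each group has $K$ choices, so there are $K^N$ test schedules. Those lying in a given box form a product set over the groups.

Let $D$ be an $F$-box that contains a test schedule and allows all $K$ choices in some group. We show that $D$ is not $\ell$-closed. By (H1), $D$ allows $g$ in the main gadget of that group. For $\theta\in[0,1]^{\ell+1}$, define a point $x(\theta)$ by changing the test schedule in that group only. The main gadget takes $g$, and companion $k$ takes $(u_A,\emptyset)$ and $(u_B,\emptyset)$ with weights $\theta_k$ and $1-\theta_k$. The map $\theta\mapsto x(\theta)$ is affine with integer coefficients.

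If some $\theta_k=1/2$, then $x(\theta)\in P(D)$, because (15) holds for every nogood:

- for the long nogood, the left side is 2 and $f_j=0$;
- for a short nogood of the chosen group, the left side is at least 1 and $f_j=0$;
- for any other short nogood, the left side is at least 2 and $f_j\le1$.

We now use the classical argument on half-integral points [5, 6]. We claim that if $\theta\in\{0,\frac12,1\}^{\ell+1}$ has at least $h+1$ coordinates equal to $1/2$, then $x(\theta)$ lies in the $h$-th split closure of $P(D)$. We have just proved this for $h=0$.

Let $h\ge1$ and let $\pi$ be an integer vector. By induction, $x(\theta)$ lies in closure $h-1$. If $\pi x(\theta)$ is an integer, then $x(\theta)$ satisfies every split disjunction defined by $\pi$. Otherwise, some coordinate $\theta_k=1/2$ has an odd coefficient in $\pi x(\theta)$. Changing it to 0 and to 1 gives two points of closure $h-1$ at which $\pi x$ is an integer, and $x(\theta)$ is their midpoint. This proves the claim. Taking $h=\ell$ shows that $D$ is not $\ell$-closed.

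An $\ell$-closed $F$-box therefore contains at most $(K-1)^N$ test schedules. A cover needs at least $(K/(K-1))^N\ge e^{N/K}$ such boxes. $\square$

In case (ii), $A$ is an on/off literal. So for every $p\ge1$, (OODDT) can have a tree of linear size while (SDDT) needs an exponential one.

In case (i), take $p\ge2$ and $A=\{u\}$ with $0<u<W-1$. This set is not a step literal. Nor is it an on/off literal: an interval of $p$ integers containing $u$ also contains a neighbor of $u$, and $U\setminus\{u\}$ is not an interval. So (DDT) can be exponentially better than (SDDT) and (OODDT), even when their variables are available together.

## 5 More time-indexed formulations

Adding redundant variables to a model changes $\tau$ and $\sigma$ only if it creates new literals. The completion variables of Klein [13] and of Bianco and Caramia [3] are shifted or complemented step variables. Hence the models with these variables that are shown in [2] to be equivalent to (SDDT) also have smallest trees of exactly the same size as (SDDT).

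Our results also cover transformations that have not been proposed. An affine function of $x_i$ that is binary at every start time has the form $x_i(A)$. So every non singular transformation of (DDT) into binary variables, applied to each activity according to its duration and window length, gives a formulation in our sense.

**Corollary 2.** *Fix $p\ge1$ and $W$. Consider the instances in which every activity with more than two start times has duration $p$ and $W$ start times.*

*(i) Let $F$ contain the on/off variables, and let $G$ be any formulation. If every literal of $G$ is a union of literals of $F$, then $\tau_F$ is polynomially bounded in $\tau_G$. Otherwise there are instances with $\tau_G=O(n)$ and $\tau_F=2^{\Omega(n)}$.*

*(ii) For every formulation $F$, $\tau_{DDT}$ is polynomially bounded in $\tau_F$. If $p\ge2$ and some set $\{u\}$ with $0<u<W-1$ is not a literal of $F$, there are instances with $\tau_{DDT}=O(n)$ and $\tau_F=2^{\Omega(n)}$.*

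*Proof.* The upper bounds follow from Theorem 1 with $a,b\le W$. The separations follow from Theorem 3(i). For (i), take as $A$ a literal of $G$ that is not a union of literals of $F$. For (ii), take $A=\{u\}$, and recall that this singleton is not an on/off literal. $\square$

Thus, for $p\ge2$, a formulation that is never exponentially worse than another must contain every interior pulse variable, up to complementation.

## 6 Concluding remarks

The three formulations share an LP relaxation but are strictly ordered for branching, up to quasi-polynomial overhead. Equation (7) gives the exact exponent of what step variables can gain over the other two kinds, and of what on/off variables can gain over pulse variables. When solved subproblems can be reused, these gains are at most a factor linear in the window length. The losses can be exponential in both settings.

Two limits of the model should be kept in mind. First, the trees of Theorem 1 may branch on variables that are integral in the current LP solution, a freedom that is known to matter [10]. Our lower bounds remain valid without it, but we do not claim the simulations for rules restricted to fractional variables. Second, Theorem 2 assumes that no cuts are added, and Theorem 3 allows only cuts of bounded split rank. Recorded boxes are used for fathoming and are not turned into further inequalities. The comparison under fractional branching, or with unrestricted cuts, is not settled here.
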